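# SPLIT AND SUM: A SHORT CONVERGENCE PROOF FOR BLOCK DESCENT IN UNBALANCED OPTIMAL TRANSPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the main theorem of *Prune and Split* (Anonymous, 2027), which bounds the convergence rate of the Main Diagonal Block method for Unbalanced Optimal Transport. Existing proofs of such rates derive a Polyak-Łojasiewicz-type inequality, pass it through the expectation by Jensen's inequality, and solve a nonlinear recurrence. Here, one arithmetic-geometric mean inequality is applied to each transport arc and summed. The resulting estimate is affine in the optimality gap, and the rate follows by induction. The argument covers both selection rules and all Hölder exponents at once, with exactly the constants of the original proof.

## 1 INTRODUCTION

Unbalanced Optimal Transport (UOT) compares measures of different mass by penalizing the marginals of a transport plan instead of prescribing them (Liero et al., 2018). For discrete measures $\mu$ and $\nu$, one minimizes over plans $\pi\ge0$ the function

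$$F(\pi)=\sum_{i,j}c_{i,j}\pi_{i,j}+\rho\sum_{i:\,\mu_i>0}\mu_i\,\phi\Big(\frac{\pi_{i\bullet}}{\mu_i}\Big)+\rho\sum_{j:\,\nu_j>0}\nu_j\,\phi\Big(\frac{\pi_{\bullet j}}{\nu_j}\Big),\tag{1}$$

where $\pi_{i\bullet}$ and $\pi_{\bullet j}$ are the row and column sums of $\pi$, $c\ge0$ is a cost, $\rho>0$, and $\phi$ is a convex penalty.

Anonymous (2027) discards the expensive arcs and solves the remaining problem by the Main Diagonal Block (MDB) method, which updates one block of arcs at a time. The main result of that paper, Theorem 4, assumes that $F$ grows quadratically and that $\phi'$ is $\alpha$-Hölder. It states that the optimality gap decays geometrically if $\alpha=1$, and as $O(t^{-2\alpha/(1-\alpha)})$ if $\alpha<1$. Its proof takes several pages. We show that three short steps suffice.

### 1.1 Related Works

Rates for randomized block descent go back to Nesterov (2012) and, with separable constraints, to Richtárik & Takáč (2014). Karimi et al. (2016) derive them from Polyak-Łojasiewicz (PL) inequalities, and treat greedy selection by noting that a maximum dominates a mean. We use this observation, along with the classical device of testing the local model on the segment towards a minimizer (Nesterov, 2013). For Lipschitz gradients, Lee & Wright (2020, Theorem 2) obtain linear convergence under quadratic growth directly from that device. When $\alpha=1$, our argument reduces to theirs.

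For Hölder gradients, the closest proofs are the original one and two earlier ones. Maia & Gutman (2024, Theorem 5.1) obtain the same exponent for unconstrained strongly convex problems. Jiang et al. (2025, Theorem 3.8) allow constraints and general growth around a single minimizer. All three proofs bound the decrease from below by a power of the gap, apply Jensen's inequality, and invoke a lemma on nonlinear recurrences, such as the one in (Bredies, 2009). The two constrained proofs also optimize along the segment, which produces two regimes. A different algorithm for truncated UOT, Pairwise Frank-Wolfe, is analyzed by Auricchio et al. (2026).

Our two remaining tools are also known. Bounding a Hölder term by a quadratic plus a tolerance underlies inexact-oracle and universal methods (Devolder et al., 2014; Nesterov, 2015). A fixed tolerance gives contraction up to a constant error, and a logarithmic factor in the complexity (see, e.g., Chen et al., 2026). Comparing an affine recursion with a prescribed rate is the idea behind the lemma of Chung (1954) and the usual analysis of Frank-Wolfe (Jaggi, 2013). Jiang et al. (2024, Theorem 2.1) make this comparison through a tangent to the rate function, as we do, although they reach their recursion by way of a PL inequality.

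### 1.2 Our Contribution

First, we prove the theorem without forming a PL inequality or a nonlinear recurrence for the gap. The new step is to use the quadratic bound arc by arc, with a tolerance set by *the very bound being proved*, shared equally among the arcs. This choice loses neither a logarithm nor a constant.

Second, the proof needs Hölder continuity only along single coordinates. No estimate of a block Hölder constant is required, and longer steps are covered.

Third, we settle a discrepancy in the source, where one exponent differs between the statement of Theorem 4 and its proof. A one-arc example shows that the exponent in the statement is a misprint.

The proofs are in Appendix A and rely on no cited result.

## 2 PRELIMINARIES AND MODEL DESCRIPTION

Let $\mu,\nu$ be positive measures on $N$ points. As in the original theorem, $\phi:[0,\infty)\to[0,\infty)$ is convex, superlinear and differentiable, with $\phi(1)=0$. Its derivative is $\alpha$-Hölder with constant $L'$, for some $\alpha\in(0,1]$.

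Given $T>0$, let $m$ be the number of arcs $(i,j)$ with $c_{i,j}\le T$. A superlinear divergence forbids transport to or from a point of zero mass, so the free variables are indexed by

$$\mathcal E=\{(i,j):\ c_{i,j}\le T,\ \mu_i>0,\ \nu_j>0\},\qquad |\mathcal E|\le m.$$

The pruned problem is to minimize (1) over $\pi\in[0,\infty)^{\mathcal E}$. Since $F$ is continuous and coercive, its set of minimizers $\Pi^\star$ is nonempty and closed. We write $\Delta(\pi)=F(\pi)-\min F$.

The function $F$ is convex, and its partial derivative along $e=(i,j)$ is

$$\partial_eF(\pi)=c_{i,j}+\rho\,\phi'(\pi_{i\bullet}/\mu_i)+\rho\,\phi'(\pi_{\bullet j}/\nu_j).\tag{2}$$

Let $\mathbf 1_e$ be the unit vector of the arc $e$. Throughout, $L>0$ is any constant such that

$$|\partial_eF(\pi+x\mathbf 1_e)-\partial_eF(\pi)|\le L|x|^\alpha\qquad\text{for all } e\in\mathcal E,\ \pi\ge0,\ x\ge-\pi_e.\tag{3}$$

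The source uses $L=L^\star$, the largest Hölder constant of the gradient over the blocks. This choice satisfies (3), because changing one entry is a particular way of changing a block.

## 3 THE MAIN-DIAGONAL BLOCK METHOD

### 3.1 The Blocks and the Selection Rules

We recall the method of Anonymous (2027).

**Definition 1** *A partition $B_1,\dots,B_K$ of $\mathcal E$ is good if distinct arcs of the same block always lie in distinct rows and in distinct columns.*

At a plan $\pi$, each arc $e$ has a strictly convex one-dimensional model $q_e$, with minimum value $h_e(\pi)$:

$$q_e(x)=\partial_eF(\pi)\,x+\frac{L}{1+\alpha}|x|^{1+\alpha},\qquad h_e(\pi)=\min_{x\ge-\pi_e}q_e(x)\le q_e(0)=0.$$

An iteration selects a block $B$ and, for every $e\in B$, adds to $\pi_e$ the point $\gamma_e$ at which this minimum is attained. The random rule (R-MDB) draws $B$ uniformly and independently of the past. The Gauss-Southwell rule (GS-MDB) takes a block minimizing $\sum_{e\in B}h_e(\pi)$. The score that the source maximizes is this sum multiplied by $-(1+\alpha)L$.

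### 3.2 The Convergence Rates

Fix a starting plan $\pi^{(0)}$ with $\Delta_0:=\Delta(\pi^{(0)})>0$. (If $\Delta_0=0$, all iterates are optimal by (7) below.) Set

$$r=\frac{1-\alpha}{2\alpha},\qquad\theta=\min\Big\{\big(L\,\tilde\mu^{\frac{1+\alpha}{2}}m^{\frac{1-\alpha}{2}}\big)^{-\frac1\alpha},\ \Delta_0^{-r}\Big\},\qquad\eta=\frac{\alpha}{1+\alpha}\,\theta,\tag{4}$$

where $\tilde\mu$ is the growth constant in the following statement.

**Theorem 1** *Let $\pi^{(t)}$ be the iterates of R-MDB or GS-MDB on a good partition with $K$ blocks. Suppose that, for some $\tilde\mu>0$,*

$$\min_{\pi^\star\in\Pi^\star}\|\pi-\pi^\star\|_2^2\le\tilde\mu\,\Delta(\pi)\qquad\text{for every plan }\pi\text{ with }\Delta(\pi)\le\Delta_0.\tag{5}$$

*Then, for every $t\ge0$,*

$$\mathbb E\big[\Delta(\pi^{(t)})\big]\le b_t:=\begin{cases}\big(1-\frac\eta K\big)^t\,\Delta_0&\text{if }\alpha=1,\\[4pt]\big(\Delta_0^{-r}+\frac{r\eta}{K}\,t\big)^{-1/r}&\text{if }0<\alpha<1.\end{cases}\tag{6}$$

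*For GS-MDB, the bound holds without the expectation.*

For $\alpha=1$, definition (4) gives $\eta=\min\{\frac12,\frac1{2L\tilde\mu}\}$. Taking $L=L^\star$ thus yields all four inequalities of Theorem 4 in (Anonymous, 2027), with the misprint discussed in Section 4 corrected.

The proof follows the *excess* $\mathbb E[\Delta(\pi^{(t)})]-b_t$ rather than the gap. The excess starts at zero, and after each iteration it is at most a positive multiple of its previous value. Hence it never becomes positive. Table 1 lists the steps that this avoids. Their place is taken by one scalar arithmetic-geometric mean inequality, (9), and one tangent line, (11).

Table 1: Scope (first two rows) and ingredients of the proofs for $\alpha<1$.

| | Anonymous (2027) | Maia & Gutman (2024) | Jiang et al. (2025) | This paper |
|---|---|---|---|---|
| Constraints | Yes | No | Yes | Yes |
| Greedy rule | Yes | No | No | Yes |
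| PL-type inequality | Used | Used | Used | – |
| Two-regime optimization along a segment | Used | – | Used | – |
| Comparison of norms | Used | Used | In an assumed constant | – |
| Jensen's inequality for the expectation | Used | Used | Used | – |
| Cited recurrence lemma | Used | Used | Used | – |

**Remark 1** *Let $\tau$ be the smallest positive mass of $\mu$ and $\nu$. By (2), condition (3) holds with $L_0=2\rho L'\tau^{-\alpha}$. The source notes this scalar bound, but converts it into the block estimate $N^{(1-\alpha)/2}L_0$. Theorem 1 allows the method to be run with $L_0$ itself. For $\alpha<1$, it guarantees accuracy $\varepsilon$ as soon as*

$$t\ \ge\ \frac{(1+\alpha)K}{\alpha\, r\,\varepsilon^{r}}\,\max\big\{L^{1/\alpha}\tilde\mu^{1+r}m^r,\ \Delta_0^r\big\},$$

*and using $L_0$ in place of the block estimate divides the first term of the maximum by $N^r$.*

## 4 THE EXPONENT OF THE GROWTH CONSTANT

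The constant $\eta$ in (4) is the one derived in the proof of the original theorem and used in the complexity table of that paper. The printed statement has $\tilde\mu^{\frac{1+\alpha}{2\alpha}}$ in place of $\tilde\mu^{\frac{1+\alpha}{2}}$. When $\tilde\mu\ge1$, this can only decrease $\eta$, so the printed bound follows from Theorem 1. When $\tilde\mu<1$, the printed bound can fail.

**Proposition 1** *If $\tilde\mu^{\frac{1+\alpha}{2}}$ is replaced by $\tilde\mu^{\frac{1+\alpha}{2\alpha}}$ in (4), then (6) is false for an instance with $N=1$ and $\alpha=\frac12$.*

## 5 CONCLUSION AND LIMITATIONS

The convergence rates of the MDB method follow from one-dimensional estimates on single arcs. Once the target bound is used as the tolerance in these estimates, what remains is a sum over the arcs and an affine induction.

**Limitations:** The simplification concerns Hölder gradients, since an equally short argument was already known for $\alpha=1$. As in the source, quadratic growth is a hypothesis, and we do not estimate $\tilde\mu$.

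## A TECHNICAL APPENDIX

### A.1 Proof of the Convergence Rates

**Proof 1 (Proof of Theorem 1)** Write $u_t=\mathbb E[\Delta(\pi^{(t)})]$. For GS-MDB, fix any run and omit the expectations.

**Part 1 (Split).** Let $\gamma$ be the update of a plan $\pi$ on a block $B$, and let $e\in B$. No other arc of $B$ meets the row or the column of $e$, so (2) gives $\partial_eF(\pi+s\gamma)=\partial_eF(\pi+s\gamma_e\mathbf 1_e)$ for $s\in[0,1]$. By (3),

$$F(\pi+\gamma)-F(\pi)=\sum_{e\in B}\int_0^1\partial_eF(\pi+s\gamma_e\mathbf 1_e)\,\gamma_e\,ds\le\sum_{e\in B}q_e(\gamma_e)=\sum_{e\in B}h_e(\pi)\le0.\tag{7}$$

In particular, (5) applies to every iterate. The sum $\sum_{e\in B}h_e$ has mean $\frac1K\sum_{e\in\mathcal E}h_e$ over the $K$ blocks, and its minimum is at most its mean. Under either rule, therefore,

$$u_{t+1}\le u_t+\frac1K\,\mathbb E\Big[\sum_{e\in\mathcal E}h_e(\pi^{(t)})\Big].\tag{8}$$

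**Part 2 (Sum).** Fix $t$ and define the deterministic number $\beta=\theta b_t^{\,r}$. Since $0<b_t\le\Delta_0$ and $\theta\le\Delta_0^{-r}$, we have $0<\beta\le1$. The other bound on $\theta$ in (4), followed by the weighted arithmetic-geometric mean inequality, gives for every real $x$

$$L\beta^\alpha|x|^{1+\alpha}\le\Big(\frac{x^2}{\tilde\mu}\Big)^{\frac{1+\alpha}2}\Big(\frac{b_t}m\Big)^{\frac{1-\alpha}2}\le\frac{1+\alpha}2\cdot\frac{x^2}{\tilde\mu}+\frac{1-\alpha}2\cdot\frac{b_t}m.\tag{9}$$

Let $\pi=\pi^{(t)}$, and let $\pi+d$ be the minimizer nearest to $\pi$. Then $\langle\nabla F(\pi),d\rangle\le-\Delta(\pi)$ by convexity, and $\|d\|_2^2\le\tilde\mu\Delta(\pi)$ by (5). Moreover $\pi+\beta d\ge0$, so $h_e(\pi)\le q_e(\beta d_e)$. Applying (9) to $x=d_e$ and summing over the at most $m$ arcs, we obtain

$$\sum_{e\in\mathcal E}h_e(\pi)\le\beta\Big(\langle\nabla F(\pi),d\rangle+\frac{\|d\|_2^2}{2\tilde\mu}+\frac{1-\alpha}{2(1+\alpha)}\,b_t\Big)\le-\frac\beta2\big(\Delta(\pi)-b_t\big)-\eta\,b_t^{1+r},\tag{10}$$

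where we used $\frac{1-\alpha}{2(1+\alpha)}=\frac12-\frac\alpha{1+\alpha}$ and $\frac{\alpha}{1+\alpha}\beta=\eta b_t^{\,r}$.

**Part 3 (Induction).** The sequence in (6) satisfies

$$b_{t+1}\ge b_t-\frac\eta K\,b_t^{1+r}.\tag{11}$$

For $\alpha=1$ this is an equality. For $\alpha<1$, $b_t$ is a convex function of the real variable $t\ge0$ with derivative $-\frac\eta Kb_t^{1+r}$, and (11) says that it lies above its tangent. Inserting (10) into (8) and subtracting (11) yields

$$u_{t+1}-b_{t+1}\le\Big(1-\frac{\beta}{2K}\Big)(u_t-b_t).$$

The factor is positive and $u_0=b_0$, so $u_t\le b_t$ for all $t$. ∎

### A.2 The One-Arc Example

**Proof 2 (Proof of Proposition 1)** Take $N=K=m=1$, unit masses, $c=0$, $\rho=128$, and

$$\phi(s)=\tfrac43\big(s^{3/2}-\tfrac32(s-1)-1\big).$$

Then $F=256\,\phi$ has minimum $0$ at $s=1$, and $F'(s)=512(\sqrt s-1)$. Hence $\alpha=r=\frac12$ and $L=L^\star=512$. On $(0,4]$ we have $F''\ge128$, so $F(s)\ge64(s-1)^2$ on $[0,4]$.

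Start from $\pi^{(0)}=1.21$. The initial sublevel set lies in $[0,1.21]$, so (5) holds with $\tilde\mu=\frac1{64}$. Also $\Delta_0=16.384/3>1$. Since $L\tilde\mu^{3/2}=1$, the modified constant is $\eta=\frac13\Delta_0^{-1/2}$, and (6) would assert

$$\Delta(\pi^{(1)})\le\big(1+\tfrac16\big)^{-2}\Delta_0=\tfrac{36}{49}\,\Delta_0.$$

However, $F'(1.21)=51.2$, so the first step is $\gamma=-(51.2/512)^2=-0.01$. By convexity,

$$\Delta(\pi^{(1)})\ge\Delta_0-0.512=\tfrac{29}{32}\,\Delta_0>\tfrac{36}{49}\,\Delta_0.$$

Thus the modified bound fails at $t=1$. ∎
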